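\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\m}{{\mathfrak m}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[The Bobkov--Volzone inequality]{A short proof of the Bobkov--Volzone \\
inequality for Cauchy measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the $L^p$-Poincar\'e-type inequality of
Bobkov and Volzone for the Cauchy measure of order $\alpha$ on $\R^n\times\R^n$,
with their constant and in their full range $1\le p<2(\alpha-n)$. It consists in
integrating Pisier's Gaussian inequality against a gamma density. The same
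argument yields the optimal constants for $p=1$ and $p=2$.
\end{abstract}

\maketitle
\tableofcontents

\section{{\bf The Maurey--Pisier rotation and Gaussian measures}}\label{rotation}

\noindent
For $s>0$, let $\gamma_{k,s}$ be the Gaussian probability measure on $\R^k$ given by
$$
d\gamma_{k,s}(x)=\Big(\frac{s}{\pi}\Big)^{k/2}e^{-s|x|^2}\,dx .
$$
To estimate the increments $f(y)-f(x)$ of a smooth (that is, $C^1$) function under
such measures, Maurey and Pisier \cite{P} used the rotations
$$
U_t(x,y)=(x\cos t+y\sin t,\,-x\sin t+y\cos t),\qquad x,y\in\R^n .
$$
Bobkov and Volzone observed that the argument applies to any positive Borel measure
$\mu$ on $\R^n\times\R^n$, if one brings in the average
$\hat\mu=\frac{2}{\pi}\int_0^{\pi/2}\mu\circ U_t^{-1}\,dt$. The following is
Theorem~2.2 of their paper \cite{B-V}. (All numbers refer to its arXiv version.)

\begin{theorem}\label{general}
If $\Psi:\R\to[0,\infty)$ is convex and $f:\R^n\to\R$ is smooth, then
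\begin{equation}\label{rot}
\int\Psi(f(y)-f(x))\,d\mu(x,y)\le
\int\Psi\Big(\frac{\pi}{2}\langle\nabla f(u),v\rangle\Big)\,d\hat\mu(u,v).
\end{equation}
\end{theorem}

{\bf Proof.} Call the integrand on the right $H(u,v)$, and write
$(u_t,v_t)=U_t(x,y)$. The path $u_t$ runs from $x$ to $y$ with velocity $v_t$, so
$f(y)-f(x)$ is the mean of $\frac{\pi}{2}\langle\nabla f(u_t),v_t\rangle$ over
$0\le t\le\frac{\pi}{2}$. Jensen's inequality gives
$$
\Psi(f(y)-f(x))\le\frac{2}{\pi}\int_0^{\pi/2}H(U_t(x,y))\,dt .
$$
Now integrate with respect to $\mu$ and use Tonelli's theorem.\footnote{As long as
$\hat\mu$ is defined, $\mu$ need not be $\sigma$-finite. If $\int H\,d\hat\mu<\infty$,
then $H\circ U_t$ is $\mu$-integrable for all $t$ in a countable dense set $D$. Hence
$\mu$ is $\sigma$-finite on $\bigcup_{t\in D}\{H\circ U_t>0\}$, and off this set
$H\circ U_t=0$ for every $t$, by continuity.}
\qed

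\vskip3mm
This is the proof in \cite{P} and \cite{B-V}, and we do not claim to simplify it.
There is little to remove: for $n=2$ and the point mass at $(e_1,e_2)$, the theorem
is itself Jensen's inequality for continuous functions on $[0,\frac{\pi}{2}]$.
What we simplify is the inequality for Cauchy measures stated in the next section.

For that purpose only one case of \eqref{rot} is needed. Take $\Psi(r)=|r|^p$, $p\ge1$,
and $\mu=\gamma_{2n,s}=\gamma_{n,s}\otimes\gamma_{n,s}$, so that $\hat\mu=\mu$.
For fixed $u$, the linear form $\langle\nabla f(u),v\rangle$ has the same law as
$|\nabla f(u)|\,v_1$, and
$\int|v_1|^p\,d\gamma_{n,s}=\pi^{-1/2}\,\Gamma(\frac{p+1}{2})\,s^{-p/2}$.
This gives Pisier's inequality
\begin{equation}\label{gauss}
\int|f(x)-f(y)|^p\,d\gamma_{2n,s}\le K_p\,s^{-p/2}\int|\nabla f|^p\,d\gamma_{n,s},
\qquad
K_p=\Big(\frac{\pi}{2}\Big)^p\,\frac{\Gamma(\frac{p+1}{2})}{\sqrt{\pi}} .
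\end{equation}

\section{{\bf Poincar\'e-type inequalities for Cauchy measures}}\label{results}

\noindent
For $\alpha>\frac{k}{2}$, the Cauchy measure $\m_{k,\alpha}$ is the probability measure
on $\R^k$ whose density is a constant multiple of $(1+|x|^2)^{-\alpha}$. The
isoperimetric and deviation bounds for these measures in \cite{B-V} all rest on
Theorem~2.3 of that paper, which reads as follows.

\begin{theorem}[Bobkov--Volzone]\label{main}
Suppose that $1\le p<2(\alpha-n)$, and put $\beta=\alpha-\frac{n+p}{2}$. Then every
smooth $f:\R^n\to\R$ satisfies
\begin{equation}\label{cauchy}
\int|f(x)-f(y)|^p\,d\m_{2n,\alpha}\le
K_p\,\frac{\Gamma(\alpha-n-\frac{p}{2})}{\Gamma(\alpha-n)}
\int|\nabla f|^p\,d\m_{n,\beta},
\end{equation}
with $K_p$ as in \eqref{gauss}.
\end{theorem}

The only earlier proof known to us is the one in \cite[Section 7]{B-V}. It applies
Theorem~\ref{general} to $\m_{2n,\alpha}$ itself. As this is not a product measure, one
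then has to evaluate
$$
\int_{\R^n}\frac{|\langle v,y\rangle|^p}{(1+|x|^2+|y|^2)^{\alpha}}\,dy .
$$
This is done by averaging over the sphere, rescaling, and passing to a beta integral
in polar coordinates. The spherical average is found from the moments of the norm of
a Gaussian vector, and the result is combined with the normalizing constants of two
Cauchy measures.

None of these computations is required if the measure is first decomposed into
Gaussians. In Section~\ref{mixtures} we obtain \eqref{cauchy} by integrating
\eqref{gauss} against $s^{\alpha-n-1}e^{-s}\,ds$. The factor $s^{-p/2}$ lowers the
exponent in this weight, and this accounts at once for the order $\beta$, the ratio of
gamma functions and the restriction on $p$.

The decomposition is the classical representation of Student's distribution as a
scale mixture of normal laws. It is recalled in \cite[Section 6]{B-V}, where it serves
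to describe the essential support, the marginals and the Gaussian limit of Cauchy
measures. Other related work is discussed in Section~\ref{related}.

The proof has two by-products, which are derived in Section~\ref{constants} and are not
needed for Theorem~\ref{main}. In \cite{B-V} the Gaussian inequality is recovered from
\eqref{cauchy} as $\alpha\to\infty$. In fact, for constants valid in all dimensions,
the two inequalities are equivalent at each fixed value of $a=\alpha-n$. In this sense
nothing is lost by integrating over $s$.

\begin{theorem}\label{equivalence}
Fix $p\ge1$, $a>\frac{p}{2}$ and $K>0$. Each of the following properties implies the other.

$a)$ For all $n\ge1$ and all smooth $f:\R^n\to\R$,
$$
\int|f(x)-f(y)|^p\,d\gamma_{2n,1}\le K\int|\nabla f|^p\,d\gamma_{n,1}.
$$

$b)$ For all $n\ge1$ and all smooth $f:\R^n\to\R$, inequality \eqref{cauchy} holds with
$\alpha=n+a$ and with $K$ in place of $K_p$.
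\end{theorem}

For $p=2$ the constant in \eqref{cauchy} is $\frac{\pi^2}{8(\alpha-n-1)}$, and the factor
$\frac{\pi^2}{8}$ can be dropped.

\begin{corollary}\label{sharp}
If $\alpha>n+1$ and $\beta=\alpha-\frac{n}{2}-1$, then every smooth $f:\R^n\to\R$ satisfies
\begin{equation}\label{two}
\int|f(x)-f(y)|^2\,d\m_{2n,\alpha}\le
\frac{1}{\alpha-n-1}\int|\nabla f|^2\,d\m_{n,\beta},
\end{equation}
with equality for linear functions. For $p=1$, the constant in \eqref{cauchy} is optimal
for every $n\ge1$ and $\alpha>n+\frac12$.
\end{corollary}

\section{{\bf Gamma mixtures. Proof of Theorem \ref{main}}}\label{mixtures}

\noindent
For every $k\ge1$ and $b>0$,
\begin{equation}\label{mix}
\int_0^\infty\gamma_{k,s}\;s^{b-1}e^{-s}\,ds=\Gamma(b)\,\m_{k,\,b+\frac{k}{2}} .
\end{equation}
Indeed, the measure on the left has total mass $\Gamma(b)$, and its density
$$
\pi^{-k/2}\int_0^\infty s^{b+\frac{k}{2}-1}\,e^{-s(1+|x|^2)}\,ds
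$$
is a constant multiple of $(1+|x|^2)^{-b-\frac{k}{2}}$, as one sees by rescaling $s$.

\vskip3mm
{\bf Proof of Theorem \ref{main}.} Put $a=\alpha-n>\frac{p}{2}$. Multiply \eqref{gauss}
by $s^{a-1}e^{-s}$ and integrate over $s>0$; all integrands are non-negative. Using
\eqref{mix} with $(k,b)=(2n,a)$ on the left and with $(k,b)=(n,a-\frac{p}{2})$ on the
right, we get
$$
\Gamma(a)\int|f(x)-f(y)|^p\,d\m_{2n,\alpha}\le
K_p\,\Gamma\Big(a-\frac{p}{2}\Big)\int|\nabla f|^p\,d\m_{n,\beta},
$$
since $a+n=\alpha$ and $a-\frac{p}{2}+\frac{n}{2}=\beta$. This is \eqref{cauchy}.
\qed

\section{{\bf Optimal constants. Proofs of Theorem \ref{equivalence} and Corollary \ref{sharp}}}
\label{constants}

{\bf Proof of Theorem \ref{equivalence}.} Applied to $f(x/\sqrt{s})$, property $a)$ becomes
\eqref{gauss} with $K$ in place of $K_p$. The proof just given then yields $b)$.

For the converse, we use the fact that in high dimension the scale $s$ can be read off
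from the length of a sample point. Let $g$ be a smooth, compactly supported function on
$\R^k$. For $n=k+N$ and $x=(x',x'')\in\R^k\times\R^N$, define
$$
f_N(x)=\rho\,g(x'/\rho),\qquad \rho=\rho(x'')=\sqrt{2(1+|x''|^2)/N}.
$$
With $u=x'/\rho$, we have
$$
\nabla_{x'}f_N=\nabla g(u),\qquad
\nabla_{x''}f_N=\big(g(u)-\langle u,\nabla g(u)\rangle\big)\nabla\rho,\qquad
|\nabla\rho|\le\sqrt{2/N}.
$$
Thus the gradients $\nabla f_N$ are uniformly bounded, and $\nabla_{x''}f_N\to0$ uniformly
as $N\to\infty$.

Let $Z$ and $W$ consist of the first $n$ terms of two independent i.i.d.\ sequences with
law $\gamma_{1,1}$. Let $S_b$ be independent of these sequences, with density
$s^{b-1}e^{-s}/\Gamma(b)$. By \eqref{mix}, the vector $(Z,W)/\sqrt{S_a}$ has law
$\m_{2n,\alpha}$, and $Z/\sqrt{S_{a-p/2}}$ has law $\m_{n,\beta}$. The law of large numbers
gives $2|Z''|^2/N\to1$ almost surely. On this event, for every $s>0$ we have
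$\rho(Z''/\sqrt{s})\to s^{-1/2}$, and therefore
$$
f_N(Z/\sqrt{s})\to s^{-1/2}g(Z'),\qquad
|\nabla f_N|(Z/\sqrt{s})\to|\nabla g(Z')| .
$$
The same holds for $W$. Apply $b)$ to $f_N$ and let $N\to\infty$, using Fatou's lemma on
the left and bounded convergence on the right:
$$
\E\,S_a^{-p/2}\ \E\,|g(Z')-g(W')|^p\le
K\,\frac{\Gamma(a-\frac{p}{2})}{\Gamma(a)}\,\E\,|\nabla g(Z')|^p .
$$
Since $\E\,S_a^{-p/2}=\Gamma(a-\frac{p}{2})/\Gamma(a)$, this is $a)$ for $g$.

For an arbitrary smooth $g$, choose a smooth, compactly supported $\chi:\R^k\to[0,1]$ with
$\chi(0)=1$, and put $g_R(x)=\chi(x/R^2)\,R\arctan(g(x)/R)$. As $R\to\infty$, we have
$g_R\to g$ pointwise and $|\nabla g_R|\le|\nabla g|+O(1/R)$ uniformly. So $a)$ passes from
$g_R$ to $g$ by Fatou's lemma.
\qed

\vskip3mm
{\bf Proof of Corollary \ref{sharp}.} The measure $\gamma_{n,1}$ has covariance
$\frac12 I$, so the classical Gaussian Poincar\'e inequality
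(see \cite[Section 4.1]{B-G-L}) states that
$$
\int|f(x)-f(y)|^2\,d\gamma_{2n,1}=2\,\Var_{\gamma_{n,1}}(f)\le
\int|\nabla f|^2\,d\gamma_{n,1}.
$$
This is $a)$ with $p=2$ and $K=1$, and the corresponding $b)$ is \eqref{two}. A linear
function gives equality at every scale $s$, hence also after integration.

For $p=1$, take $f_\ep(x)=\varphi(x_1/\ep)$, where $\varphi$ is a smooth distribution
function on $\R$. The density of $\gamma_{1,s}$ is at most $\sqrt{s/\pi}$, and
$K_1=\frac{\sqrt{\pi}}{2}$. Hence the right-hand side of \eqref{gauss} is at most
$\frac12$ for every $s$. The same bound holds for its average, which is the right-hand
side of \eqref{cauchy}. As $\ep\to0$, the left-hand side of \eqref{cauchy} tends to
$\m_{2n,\alpha}\{x_1y_1<0\}=\frac12$.
\qed

\section{{\bf Mixtures and weighted Poincar\'e-type inequalities}}\label{related}

\noindent
A Poincar\'e inequality does not in general pass from a family of measures to their
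mixture. Let $S$ have the gamma distribution with parameter $\alpha-n>0$, and let
$\nu=\m_{n,\alpha-n/2}$ be the marginal of $\m_{2n,\alpha}$. For $f\in L^2(\nu)$,
identity \eqref{mix} gives
$$
\Var_\nu(f)=\E\,\Var_{\gamma_{n,S}}(f)+\Var\Big(\int f\,d\gamma_{n,S}\Big).
$$
The last term is the usual obstacle; see Chafa\"i and Malrieu \cite{C-M}. It does not
arise in Theorem~\ref{main}, because under $\m_{2n,\alpha}$ the points $x$ and $y$ share
the same scale $S$. In particular,
\begin{equation}\label{conditional}
\int|f(x)-f(y)|^2\,d\m_{2n,\alpha}=2\,\E\,\Var_{\gamma_{n,S}}(f)\le2\,\Var_\nu(f).
\end{equation}

Bounds on the full variance require other methods. They were obtained with the weight
$1+|x|^2$ by Bobkov and Ledoux \cite{B-L}, and the optimal constants can be found in
\cite{BDGV} and \cite{H}. For $\tau\ge n+1$, the sharp form is
$$
\Var_{\m_{n,\tau}}(f)\le\frac{1}{2(\tau-1)}\int|\nabla f|^2\,(1+|x|^2)\,d\m_{n,\tau}.
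$$
With $\tau=\alpha-\frac{n}{2}$, this and \eqref{conditional} also imply \eqref{two} in
the narrower range $\alpha\ge\frac{3n}{2}+1$.

Finally, the change of order from $\alpha-\frac{n}{2}$ to $\beta$ has a precedent in
statistics. In Stein-type identities for Student and other elliptical distributions,
the derivative is likewise integrated against an associated law, which in the Student
case has two fewer degrees of freedom; see Landsman \cite{L} and Landsman and
Ne\v{s}lehov\'a \cite{L-N}. This is the case $p=2$ of the shift $a\mapsto a-\frac{p}{2}$
used in Section~\ref{mixtures}.

\end{document}
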